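# Sharp Moment Conditions for Adaptive Prediction Intervals from Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks fit with the quantile loss give prediction intervals that can be calibrated to be valid for every distribution. Kivaranovic, Johnson and Leeb conjectured that such networks also converge to the true conditional quantiles, which would make the intervals asymptotically valid conditional on the input. We settle this question for overparameterized ReLU networks with weight decay. Linear and kernel quantile regression need no moments of the response, but a network with $L$ weight layers needs exactly $1-2/L$ of them. If this moment is finite, the conjecture holds. For any smaller exponent it fails in dimension six and above, even when the quantiles are affine and an oracle tunes the weight decay. We also determine how fast the weight decay may vanish. The failure is caused by depth: once a deep network has fit one large response, it can memorize the others almost for free. A bounded transformation of the data restores consistency at every depth.

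## 1 Introduction

Quantile regression followed by conformal calibration is now a standard way to attach prediction intervals (PIs) to a neural network (Romano et al., 2019; Kivaranovic et al., 2020). Calibration guarantees coverage on average over the inputs. Whether the interval is right at a given input depends on the network.

Kivaranovic et al. (2020) fit a single network whose three outputs estimate the conditional median and two conditional quantiles. They note that consistency under their minimal assumptions is unknown, and they conjecture that it holds in a suitable asymptotic setting. Sesia and Candès (2020) show that consistency would make the calibrated interval converge to the oracle interval.

Existing consistency results for quantile networks limit the size of the network relative to the sample, and usually also bound its weights or outputs (White, 1992; Shen et al., 2021; Padilla et al., 2022; Tang et al., 2022; Brown, 2024). In practice, networks are often overparameterized and controlled only by weight decay. One might expect consistency to remain free of moment conditions in this setting. The quantile loss has a bounded derivative, and neither linear nor kernel quantile regression needs moments of the response (Koenker, 2005; Christmann et al., 2009).

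We show that this expectation is correct for one hidden layer and wrong for every greater depth. For a network with $L$ weight layers, the critical moment is
$$a_L=1-2/L .$$
To see why, note that weight decay with parameter $\lambda$ charges about $\lambda\Lambda^{2/L}$ for a function of size $\Lambda$. Fitting one response of size $H$ lowers the empirical risk by about $H/n$, so it pays off once $H^{a_L}\gg n\lambda$. From then on, additional size has marginal cost $O(1/n)$. In high enough dimension, memorizing $n$ bounded responses takes only size $o(n)$, so the penalty stops regularizing.

The rest of this section sets up the problem. Section 2 proves consistency and conditional coverage. Section 3 proves the matching negative result, and shows that one outlier triggers memorization in almost every data set.

### 1.1 Adaptive prediction intervals

The data $(X_i,Y_i)_{1\le i\le n}$ are i.i.d. copies of $(X,Y)\sim P$ on $\mathbb R^d\times\mathbb R$, and $P_n$ denotes the empirical average. Fix $\alpha\in(0,1)$ and set $(\tau_1,\tau_2,\tau_3)=(\alpha/2,\,1/2,\,1-\alpha/2)$.

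**Definition 1.** The distribution $P$ is *regular* if, for almost every $x$, the conditional distribution function $F(\cdot\,|\,x)$ is continuous and each equation $F(y\,|\,x)=\tau_r$ has a unique solution $q_r(x)$. For $a\in[0,1]$, the class $\mathcal P_a$ consists of the regular distributions with
$$\|X\|\le1,\qquad \max_r\mathbb E|q_r(X)|<\infty,\qquad \mathbb E|Y|^a<\infty .$$

Thus $\mathcal P_0$ puts no condition on the tails of the noise. We write $q=(q_1,q_2,q_3)$ and measure the error of an estimate $N=(N_1,N_2,N_3)$ by
$$\Delta_r(N)=\int\min\{1,|N_r(x)-q_r(x)|\}\,P_X(dx).$$

### 1.2 The penalized loss function

Let $\sigma=\max(0,\cdot)$ and $L\ge2$. A network $\theta=(W_j,b_j)_{j\le L}$ computes $\phi_0(x)=x$, $\phi_j=\sigma(W_j\phi_{j-1}+b_j)$ for $j<L$, and $z=W_L\phi_{L-1}+b_L\in\mathbb R^3$. We use the ordered outputs and the loss of Kivaranovic et al. (2020):
$$N=\big(z_1,\ \max(z_1,z_2),\ \max(z_1,z_2,z_3)\big),\qquad \mathcal L(v,y)=\sum_{r=1}^3h_{\tau_r}(y-v_r),$$
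where $h_\tau(e)=(\tau-1_{e\le0})e$. Each $h_{\tau_r}$ is 1-Lipschitz, and
$$\tfrac\alpha2|e|\le h_{\tau_r}(e)\le|e|,\qquad \mathcal L\big((v,v,v),y\big)=\tfrac32|y-v| .$$
Set $\mathcal R_n(N)=P_n\mathcal L(N(X),Y)$ and $S(\theta)=\sum_j\|W_j\|_F^2$. The biases are not penalized.

The widths of the hidden layers may depend on $n$. We fix an optimization tolerance $\eta_n\in(0,1]$ with $\eta_n\to0$.

**Definition 2.** A *$\lambda$-fit* is a network for which $\mathcal R_n(N)+\lambda S(\theta)$ is within $\eta_n$ of its infimum over networks of the given widths. The $\lambda_n$-fits are *consistent* at $P$ if the supremum of $\max_r\Delta_r(N)$ over all $\lambda_n$-fits tends to zero in probability.

### 1.3 Comments on depth and weight decay

Define
$$\Lambda=(S/L)^{L/2},\qquad B=\sup_{\|x\|\le1}|N(x)|_\infty .$$
The AM–GM inequality gives $\prod_j\|W_j\|_F\le\Lambda$, so each output is $\Lambda$-Lipschitz. Conversely, suppose that $j$ consecutive layers have Frobenius norms with product $\pi$. Since $\sigma$ is positively homogeneous, they can be rescaled, without changing the function, so that their squared norms sum to $j\pi^{2/j}$. This balancing is well known (Neyshabur et al., 2015; Savarese et al., 2019).

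We need three lemmas. The first improves the Lipschitz bound by a factor of two, and its exact constant is essential in Section 3.

**Lemma 1.** For all $x,e\in\mathbb R^d$ and all $r$,
$$|2z_r(x)-z_r(x-e)-z_r(x+e)|\le\Lambda\|e\| .$$

*Proof.* For a piecewise linear $g:\mathbb R\to\mathbb R$, let $\nu(g)$ be the length of the smallest interval containing $0$ and all slopes of $g$. This is a seminorm that vanishes on constants, and $\nu(\sigma\circ g)\le\nu(g)$.

Restrict the network to the line $t\mapsto x+te$, and let $\nu_j$ be the vector of seminorms of the units in layer $j$. Then $\|\nu_0\|=\|e\|$, and Cauchy–Schwarz gives $\|\nu_j\|\le\|W_j\|_F\|\nu_{j-1}\|$. Hence $\nu(z_r)\le\Lambda\|e\|$. The second difference in the lemma is the difference of the average slopes on $[-1,0]$ and $[0,1]$. ∎

**Lemma 2.** Let $\|x_i\|\le1$, let $c_i\in\mathbb R$, and let $\epsilon_i$ be independent random signs. With the supremum taken over networks of all widths with $\Lambda+B>0$,
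$$\mathbb E\sup_{\theta}\frac{|\sum_i\epsilon_ic_iN_r(x_i)|}{\Lambda+B}\le C_L\Big(\sum_ic_i^2\Big)^{1/2}.$$

*Proof.* We use Theorem 1 of Golowich et al. (2018). For scalar ReLU networks $g$ without biases, with $D$ layers of Frobenius norm at most $M$, and for any inputs $u_i$, it gives
$$\mathbb E\sup_g\sum_i\epsilon_ig(u_i)\le(\sqrt{2D\log2}+1)\,M^D\Big(\sum_i\|u_i\|^2\Big)^{1/2}.$$

Since $|N_r(0)|\le B$, it suffices to treat $N_r-N_r(0)$. This function is a scalar ReLU network with $L+2$ layers whose norms have product at most $C\Lambda$. Divide by $C\Lambda$ and balance, so that every layer has norm at most one.

On the unit ball, the pre-activation of a unit with incoming weights $w$ now stays within $\|w\|$ of its value at $0$. If that value exceeds $\|w\|$ in absolute value, the unit is always active or always inactive. We may then move the value to $\pm\|w\|$ and absorb the resulting constant in the next bias. Doing so layer by layer gives $\|\phi_j(0)\|\le1$ and $\|b_j\|\le2$.

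Appending a constant unit to each layer yields a network $g$ without biases, with input $(x,1)$ and $M=\sqrt6$. By homogeneity, $|c_i|\,g(x_i,1)=g(u_i)$ for $u_i=|c_i|(x_i,1)$. The cited bound now applies, and it covers the absolute value because the class is symmetric. ∎

**Lemma 3.** Suppose that at most a fraction $\alpha/24$ of $y_1,\dots,y_n$ exceed $t$ in absolute value. Let $B,\Lambda\ge0$ and let $v_i\in\mathbb R^3$ satisfy $B-2\Lambda\le|v_i|_\infty\le B$. Then
$$\frac1n\sum_i\big[\mathcal L(v_i,y_i)-\mathcal L(0,y_i)\big]\ge\frac\alpha8B-\frac\alpha2\Lambda-6t .$$

*Proof.* A summand with $|y_i|\le t$ is at least $\frac\alpha2|v_i|_\infty-6t$, and at least half of the summands are of this kind. Every other summand is at least $-3B$. The average is therefore at least $\frac\alpha4(B-2\Lambda)-6t-\frac\alpha8B$. ∎

## 2 Consistency of PIs from neural networks

### 2.1 Sufficient moments

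**Theorem 1.** Suppose that the width of every hidden layer tends to infinity, at any rate, and that $\lambda_n\to0$. The $\lambda_n$-fits are consistent at $P$ in each of the following cases.

1. $L=2$, $P\in\mathcal P_0$, and $\sqrt n\,\lambda_n\to\infty$.
2. $P\in\mathcal P_{a_L}$ and $\lambda_n/\kappa_n\to\infty$, where $\kappa_n\to0$ is a sequence that depends only on $L$ and the law of $Y$.
3. $P\in\mathcal P_a$ with $a_L<a\le1$, and $\lambda_n\ge n^{-\gamma}$ for some
$$\gamma<\min\Big\{\frac1L,\ 1-\frac{a_L}a\Big\}.\tag{1}$$

There is no upper limit on the widths, and the conditions on $\lambda_n$ do not involve $d$. The two terms in (1) agree at $a=1-1/(L-1)$. Above this value, heavy tails do not restrict the range of $\gamma$. Below it, the range shrinks, and it disappears at $a=a_L$.

**Proof of Theorem 1.** Write $\lambda=\lambda_n$. All statements about fits hold simultaneously for all fits, with probability tending to one. Constants may depend on $P$, $\alpha$ and $L$.

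*Step 1: basic inequalities.* Choose $t$ with $\mathbb P(|Y|>t)<\alpha/24$. Comparison with the zero network and Lemma 3 give
$$B\le4\Lambda+C .\tag{2}$$

Fix $\varepsilon\in(0,1/6)$. Networks with one hidden layer are dense in the continuous functions on the ball (Leshno et al., 1993), and hence in $L^1(P_X)$. Further layers can copy the first. The ordering map is Lipschitz and fixes $q$. So there is a fixed network $N^0$ of depth $L$ with $\sum_r\mathbb E|N^0_r(X)-q_r(X)|\le\varepsilon$. It is available for large $n$, and the law of large numbers gives
$$\mathcal R_n(N)-\mathcal R_n(q)+\lambda S\le2\varepsilon .\tag{3}$$

For later use, let $e_r=Y-q_r(X)$ and $\psi_r=1_{e_r\le0}-\tau_r$. Then $\mathbb E[\psi_r\,|\,X]=0$.

*Step 2: in cases 2 and 3, every fit has $\Lambda<\sqrt n$.* For case 2, define
$$k_n(y)=\sup_{s\ge\sqrt n}s^{-2/L}\big(1+\min(s,|y|)\big),\qquad\kappa_n=\mathbb E\,k_n(Y).$$
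We have $k_n(y)\le1+|y|^{a_L}$ and $k_n(y)\to0$, so $\kappa_n\to0$. Also $\kappa_n\ge n^{-1/L}$.

Comparison with the zero network gives $\lambda S\le1+3P_n\min(B,|Y|)$. By (2), a fit with $\Lambda\ge\sqrt n$ would force $\lambda\le C\,P_nk_n(Y)$. By Markov's inequality, this has probability $O(\kappa_n/\lambda)=o(1)$.

For case 3, let $t\ge1$ and set
$$\psi_{r,t}=\mathbb E\big[\psi_r\,\big|\,X,\ e_r1_{|e_r|>t}\big].$$
This variable lies in $[-\tau_r,1-\tau_r]$, has conditional mean zero given $X$, and equals $\psi_r$ when $|e_r|>t$. Moreover,
$$\mathbb E\big[|\psi_{r,t}|1_{|e_r|\le t}\big]=\mathbb E\big|\mathbb E[\psi_r1_{|e_r|>t}\,|\,X]\big|\le\mathbb P(|e_r|>t).$$
Hence $\mathbb E\psi_{r,t}^2\le2\,\mathbb P(|e_r|>t)\le Ct^{-a}$.

We have $h_\tau(u)\ge-su$ for all $s\in[-\tau,1-\tau]$, and $h_{\tau_r}(e_r)=-\psi_re_r$. Therefore, for every $\delta\in\mathbb R$,
$$h_{\tau_r}(e_r-\delta)-h_{\tau_r}(e_r)\ge\psi_{r,t}\,\delta-|e_r|1_{|e_r|\le t}.$$
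Take $\delta=N_r(X)-q_r(X)$ and substitute in (3):
$$\lambda S\le1+\sum_r\Big(|P_n\psi_{r,t}N_r|+P_n|q_r|+P_n|e_r|1_{|e_r|\le t}\Big).$$
By symmetrization, Lemma 2 and (2), fits with $\Lambda\ge1$ thus satisfy
$$\lambda S\le\Lambda U_t+V_t,\qquad \mathbb EU_t\le Ct^{-a/2}n^{-1/2},\qquad\mathbb EV_t\le Ct^{1-a},$$
where $U_t,V_t\ge0$ do not depend on the network.

Put $\Lambda_t=\sqrt n\,t^{1-a/2}$. As $t$ runs through the powers of two in $[1,n^{1/a}]$, the $O(\log n)$ intervals $[\Lambda_t,2\Lambda_t]$ cover $[\sqrt n,n^{1/a}]$. A fit in one of these intervals forces $\lambda\Lambda_t^{2/L}\le2\Lambda_tU_t+V_t$. This has probability at most
$$\frac{C\,t^{1-a}}{\lambda\Lambda_t^{2/L}}\le\frac C\lambda\max\big\{n^{-1/L},\,n^{-(1-a_L/a)}\big\},$$
because the left side is a multiple of a power of $t$ and is largest at an endpoint of $[1,n^{1/a}]$. By (1), the sum of these probabilities tends to zero.

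Finally, a fit with $\Lambda\ge n^{1/a}$ forces
$$\lambda n^{2/(aL)}\le1+\mathcal R_n(q)\le1+\sum_r n^{1/a-1}\big(P_n|e_r|^a\big)^{1/a}=O_P(n^{1/a-1}).$$
This is excluded because $\lambda n^{1-a_L/a}\to\infty$.

*Step 3: convergence.* In all three cases, $\lambda n^{1/L}\to\infty$ and $\Lambda^{a_L}\le n^{a_L/2}$. For $L=2$ the latter is trivial. Consequently,
$$\Lambda/\sqrt n\le n^{-1/L}\Lambda^{2/L}=o(1)\,\lambda S .$$

The identity of Knight (1998) reads
$$h_{\tau_r}(Y-v)-h_{\tau_r}(Y-q_r)=\psi_r\,(v-q_r)+D_r(v),\qquad D_r(v)=\int_{q_r}^v(1_{Y\le s}-1_{Y\le q_r})\,ds\ge0 .$$
We have $P_n\psi_rq_r\to0$. By Lemma 2 and (2), $|P_n\psi_rN_r|\le O_P(n^{-1/2})(1+\Lambda)$ uniformly over fits. So (3) yields
$$\sum_rP_nD_r(N_r)+\tfrac12\lambda S\le3\varepsilon .$$
In particular, $\Lambda\le\lambda^{-L/2}=o(\sqrt n)$.

The function $\bar D_r=\min(1,D_r)$ is bounded and 1-Lipschitz in $v$. Symmetrization, contraction and Lemma 2 show that $(P_n-P)\bar D_r(N_r)\to0$ in probability, uniformly over networks satisfying (2) and $\Lambda\le\lambda^{-L/2}$. Every fit therefore has $P\bar D_r(N_r)\le4\varepsilon$.

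For $s>0$, let $c_s(x)=\min_\pm\mathbb E[\bar D_r(q_r(x)\pm s)\,|\,X=x]$. It is positive because the quantile is unique. Since $\bar D_r(v)$ does not decrease as $v$ moves away from $q_r$, for every $c>0$,
$$\Delta_r(N)\le s+\mathbb P\big(c_s(X)<c\big)+4\varepsilon/c .$$
Choose first $s$, then $c$, and then $\varepsilon$ small. ∎

### 2.2 Conditional coverage

Kivaranovic et al. (2020) calibrate the intervals
$$\Gamma^c=\big[N_2-c(N_2-N_1),\ N_2+c(N_3-N_2)\big]$$
on $n_2$ hold-out observations. They select the smallest $\hat c$ for which $\lceil(1-\alpha)(n_2+1)\rceil$ of these are covered, and they observe in simulations that $\hat c\to1$. The next corollary proves this, following the reasoning of Sesia and Candès (2020).

**Corollary 1.** Under the conditions of Theorem 1, if $n_2\to\infty$, then $\hat c\to1$ and
$$\mathbb P\big(Y\in\Gamma^{\hat c}(X)\,\big|\,X,\ \text{data}\big)\to1-\alpha$$
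in probability.

*Proof.* For fixed $c$, continuity of $F(\cdot\,|\,x)$ implies that the coverage of $\Gamma^c$ converges to that of the corresponding interval built from $q$. By Chebyshev's inequality, so does its hold-out coverage. Uniqueness of the quantiles makes this limit smaller than $1-\alpha$ for $c<1$ and larger for $c>1$. Hence $\hat c\to1$. The endpoints then converge to $q_1(X)$ and $q_3(X)$, and continuity gives the second claim. ∎

Quantiles commute with increasing transformations. This removes all moment and support conditions.

**Corollary 2.** Let $P$ be any regular distribution, and let the widths and $n_2$ tend to infinity. Fit and calibrate the network on the pairs $\big(X_i/(1+\|X_i\|),\ \arctan Y_i\big)$, with $\lambda_n=n^{-\gamma}$ and $0<\gamma<1/L$. After transforming back, the fits are consistent and the conclusion of Corollary 1 holds.

*Proof.* The transformed distribution lies in $\mathcal P_1$, so case 3 of Theorem 1 applies. Transform back with $\tan$, extended by $\pm\infty$ outside $(-\pi/2,\pi/2)$. This preserves coverage and convergence in probability. ∎

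## 3 Inconsistency of deep networks

### 3.1 Necessary moments

**Theorem 2.** Let $L\ge3$, $d\ge6$ and $a\in(0,1)$, and suppose that the first hidden layer has at least $n$ units. Let $\underline\lambda_n>0$ be any sequence, and let
$$\gamma>\min\Big\{\frac1L\Big(1+\frac4{d-1}\Big),\ 1-\frac{a_L}a\Big\}.\tag{4}$$
There are a distribution $P\in\mathcal P_a$ with affine $q$ and a constant $c>0$ such that, for infinitely many $n$, the following holds with probability at least $c$: every $\lambda$-fit with $\underline\lambda_n\le\lambda\le n^{-\gamma}$ satisfies
$$\min_r\Delta_r(N)\ge c .$$
If $a<a_L$, then $P$ can be chosen so that this holds for all $\lambda\ge\underline\lambda_n$.

The lower limit may be as small as one likes, for example $\underline\lambda_n=e^{-n}$. The conclusion holds for all $\lambda$ in the range at once, so it covers cross-validation and even tuning with knowledge of $P$. Calibration still gives average coverage, but it cannot restore consistency, because it leaves $N_2$ unchanged.

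The proof uses a discrete version of the Fourier argument of Barron (1993). The *weight* of a function $c_0+\sum_jc_j\sigma(w_j\cdot x+\beta_j)$ with $\|w_j\|=1$ is $\sum_{j\ge1}|c_j|$.

**Lemma 4.** Let $\xi$ be a function on the grid $\{0,1/G,\dots,(G-1)/G\}^{d-1}$ with $|\xi|\le2$. On any $m$ grid points, $\xi$ agrees with a function of the above form that has at most $m$ units and weight at most $K(G)=C_d\,G^{(d+3)/2}$.

*Proof.* The discrete Fourier transform gives
$$\xi(x)=\sum_\omega a_\omega\cos(2\pi\,\omega\cdot x+\varphi_\omega),\qquad\omega\in\{0,\dots,G-1\}^{d-1}.$$
By Parseval and Cauchy–Schwarz, $\sum_\omega|a_\omega|\le2G^{(d-1)/2}$.

For $\omega\neq0$, the cosine is a function of $s=\omega\cdot x/\|\omega\|\in[0,\sqrt d]$ whose first two derivatives are $O_d(G^2)$. Its piecewise linear interpolant at the projected grid points therefore has weight $O_d(G^2)$. Summing over $\omega$ gives the bound on the weight.

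If more than $m$ coefficients are nonzero, the corresponding units are linearly dependent on the $m$ points. Move the coefficients along such a dependence, in a direction that does not increase the weight, until one vanishes. Repeat as needed. ∎

**Proof of Theorem 2.** If $a<a_L$, we may decrease $\gamma$ and assume $1-a_L/a<\gamma<0$. Choose $a'\in(a,1)$. If $\gamma>1-a_L/a$, choose it so that also $\gamma>1-a_L/a'$. Let $\varepsilon\le\alpha/10^4$ be a power of two.

*Step 1: the distribution.* The law of $X$ has atoms at $x^{(0)}=0$ and at $x^{(j)}=(2^{-j},0,\dots,0)$ for $j\ge1$. Their masses $p_j$ sum to at most $\varepsilon/2$. The remaining mass, which we call the *bulk*, is spread according to the law of
$$\Big(0,\ \sum_{j\ge1}V_j/G_j\Big),$$
where the $V_j$ are independent and uniform on $\{0,\dots,\rho_{j-1}G_j-1\}^{d-1}$. The $G_j$ and $\rho_j$ are powers of two, chosen below, with $\rho_{j-1}G_j\ge2$ and $\rho_j\le1/(2G_j)$.

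Fixing $V_1,\dots,V_k$ confines $X$ to a cube of side $\rho_k$ whose lower corner lies on the grid of mesh $1/G_k$. We call these cubes the *$k$-cells*. They are disjoint and have equal bulk mass, and their number is
$$M_k=\prod_{j\le k}(\rho_{j-1}G_j)^{d-1}.$$

Let $U$ be uniform on $[-1,1]$ and independent of $X$. Let $\mu(x)$ be the second coordinate of $x$, and set
$$Y=\mu(X)+U+\sum_{j\ge2}H_j\,1\{X=x^{(j)},\ U>1-\alpha/24\}.$$
An observation for which the sum is nonzero is an *outlier*. Only the top fraction $\alpha/48$ of the noise is moved. So $P$ is regular and $q_r=\mu+2\tau_r-1$.

Start with $\rho_0\le1/d$, $G_1=2/\rho_0$, $\rho_1=\rho_0/8$ and $p_0=p_1=\varepsilon/8$. At stage $k\ge2$, choose $G_k$ large and put
$$n_k=\varepsilon M_k,\qquad p_k=1/n_k,\qquad H_k=n_k^{1/a'},\qquad K_k=K(G_k).$$
Then choose $\rho_k$ so small that
$$\sqrt d\,\rho_k\Big[1+K_k+\big((H_k+4)/\underline\lambda_{n_k}\big)^{L/2}\Big]\le\varepsilon .\tag{5}$$
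With the earlier stages fixed, $n_k$ is proportional to $G_k^{d-1}$. Since $d\ge6$,
$$K_k=O\big(n_k^{1/2+2/(d-1)}\big)=o(n_k)\qquad\text{as }G_k\to\infty .\tag{6}$$

Below, "for large $n$" refers to the choice of $G_k$ given the earlier stages. We let the $n_k$ grow so fast that $\sum_{k\ge2}p_k\le\varepsilon/4$, $n_k\sum_{j>k}p_j\to0$, and $\sum_kp_kH_k^a=\sum_kn_k^{a/a'-1}<\infty$. Thus $P\in\mathcal P_a$.

*Step 2: the sample.* Fix $k\ge2$, and write $n=n_k$, $H=H_k$, $K=K_k$ and $t=2^{-k}$. Call an observation *isolated* if it belongs to the bulk and no other bulk observation lies in its $k$-cell. Consider four events.

- **(E1)** Exactly one observation lies at $x^{(k)}$, and it is an outlier. None lies at $x^{(j)}$ with $j>k$.
- **(E2)** For each $j<k$, between $np_j/2$ and $2np_j$ observations lie at $x^{(j)}$, and at most a fraction $\alpha/24$ of them are outliers.
- **(E3)** At least $(1-2\varepsilon)n$ observations are isolated.
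- **(E4)** For each $r$, at most $n/4$ observations have $|U_i-(2\tau_r-1)|\le1/5$.

The probability of (E1) tends to $\alpha/(48e)$ as $k\to\infty$. For large $n$, the other three events hold jointly with probability at least $1-1/k$. For (E2) and (E4), this follows from the law of large numbers. For (E3), an observation fails to be isolated with probability at most $\varepsilon/2+n/M_k=3\varepsilon/2$. Changing one observation changes the number of isolated ones by at most two, so the bounded differences inequality applies.

From now on assume (E1)–(E4). Let $y^\circ\in[H,H+1]$ be the response at $x^{(k)}$. Let $J$ be the penalized risk after subtracting $\mathcal L(0,Y_i)/n$ for every observation outside the bulk. This shift does not change the fits. Bulk responses are at most $5/4$ in absolute value, so the zero network has $J\le2$.

*Step 3: a lower bound for every network.* For a network $\theta$, define
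$$Q=\frac1n\sum_{i\in\text{bulk}}\mathcal L(N(X_i),Y_i),\qquad A=\max_{j<k}|N(x^{(j)})|_\infty,$$
and let $v$ be $N_3(x^{(k)})$ clipped to $[0,y^\circ]$.

The outputs are ordered, so the loss at $x^{(k)}$ is at least $\frac32(y^\circ-v)$. At each earlier atom, apply Lemma 3 with threshold $1$ and with $0$ in place of $\Lambda$. With $b=\frac\alpha{16}\min_{j<k}p_j$, we obtain
$$J(\theta)\ge Q+bA-6\varepsilon-\frac{3v}{2n}+\lambda S .\tag{7}$$

If $v>0$, some $z_r$ is at least $v$ at $x^{(k)}$. It is at most $A$ at $x^{(0)}$ and $x^{(k-1)}$, which lie at distance $t$ on either side. Lemma 1 gives
$$2v/t\le\Lambda+2A/t .\tag{8}$$
This also holds when $v=0$.

*Step 4: competitors.* At the corner of each $k$-cell containing bulk observations, let $\xi$ be the response of one of them. Set $\xi=0$ on the rest of the grid. Let $g$ be the function from Lemma 4 that agrees with $\xi$ at these corners and at $0$.

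Write $x=(x_1,x')$. For $u\in[0,y^\circ]$, define
$$f_u(x)=\max\Big\{-2,\ u\Big(1-\frac{|x_1-t|}t\Big)+g(x')\Big\}.$$
The second entry of the maximum has weight at most $2u/t+K$. It uses at most $n$ units, because at least three observations lie outside the bulk. One unit in the second hidden layer computes $f_u+2$, and later layers copy it. Take $z=(f_u,-2,-2)$ and balance. This gives a network $\theta_u$ with
$$N=(f_u,f_u,f_u),\qquad S(\theta_u)\le L(2u/t+K)^{2/L}.$$

By (5), $f_u$ is within $\varepsilon$ of the corner value of $\xi$ at each bulk observation. By (E3), the bulk therefore contributes at most $\frac32\varepsilon+2\varepsilon\cdot\frac92\le11\varepsilon$ to $J$. At the earlier atoms $|f_u|\le2$, so they contribute at most $3\varepsilon$. At $x^{(k)}$ we have $|f_u-u|\le2$. Hence, for large $n$,
$$J(\theta_u)+\eta_n\le15\varepsilon-\frac{3u}{2n}+\lambda L(2u/t+K)^{2/L}.\tag{9}$$

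Now let $\theta$ be a $\lambda$-fit. Comparing (7) with the zero network gives
$$bA+\lambda S\le3+\frac{3v}{2n}.\tag{10}$$
Comparing it with (9) for $u=v$, and using (8), gives
$$Q+bA\le21\varepsilon+\lambda L\Big[(\Lambda+2A/t+K)^{2/L}-\Lambda^{2/L}\Big].\tag{11}$$

*Step 5: every fit memorizes or is nearly constant.* We claim that, for large $n$ and every $\lambda$ in the range of the theorem,
$$Q\le22\varepsilon\qquad\text{or}\qquad\Lambda\le\rho_0/16 .\tag{12}$$

Suppose first that $v\ge n$. By (10), $bA+\lambda S\le5v/n$. Thus $A\le v/2$ for large $n$, and (8) gives $\Lambda\ge v$. It follows that $\lambda L\Lambda^{2/L}\le5\Lambda/n$. So the derivative of the penalty with respect to $\Lambda$ satisfies
$$2\lambda\Lambda^{2/L-1}\le4/n .$$
By concavity, the last term of (11) is at most $\frac4n(2A/t+K)$. By (6), this is at most $bA+\varepsilon$ for large $n$. Hence $Q\le22\varepsilon$, whatever the value of $\lambda$.

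Suppose next that $v<n$, so that $bA+\lambda S\le5$. At least one of the following cases applies.

- *$\lambda\le n^{-\gamma}$ and $\gamma>\frac1L\big(1+\frac4{d-1}\big)$.* By subadditivity of $s\mapsto s^{2/L}$, the last term of (11) is at most $\lambda L\big(10/(bt)+K\big)^{2/L}$. By (6), this is at most $\varepsilon$ for large $n$. Again $Q\le22\varepsilon$.
- *$\lambda\le n^{-\gamma}$ and $\gamma>1-a_L/a'$.* By (7), $J(\theta)\ge-2$. For large $n$ we have $H\ge6n\ge K$, so (9) with $u=H$ gives $H/n\le\lambda L(3H/t)^{2/L}$. Thus $\lambda$ is at least a constant times $n^{a_L/a'-1}$. This contradicts $\lambda\le n^{-\gamma}$ for large $n$.
- *$a<a_L$ and $\lambda>n^{-\gamma}$.* Here $\gamma<0$ and $S\le5n^\gamma$, so $\Lambda\le\rho_0/16$ for large $n$.

This proves (12).

*Step 6: both alternatives give a large error.* Suppose that $Q\le22\varepsilon$, and fix $r$. At most $880\varepsilon n/\alpha\le n/8$ bulk observations have $|N_r(X_i)-Y_i|>1/20$. By (E3) and (E4), at least $n/2$ isolated observations therefore have
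$$|N_r(X_i)-q_r(X_i)|\ge3/20 .$$
By (10), $S\le(H+4)/\underline\lambda_n$. So (5) shows that $N_r-q_r$ varies by at most $\varepsilon$ on a cell. Thus $|N_r-q_r|\ge1/10$ on at least $n/2$ cells, each of mass at least $\varepsilon/(2n)$. This gives $\Delta_r(N)\ge\varepsilon/40$.

Suppose instead that $\Lambda\le\rho_0/16$. Then $N_r$ varies by at most $\rho_0/8$ on the unit ball. On one half of the bulk $\mu\le\rho_0/8$, and on the other half $\mu\ge\rho_0/2$. Hence $|N_r-q_r|\ge\rho_0/8$ on one of the halves, and $\Delta_r(N)\ge\rho_0/32$. ∎

### 3.2 A single outlier

The distribution in Theorem 2 was designed to attain the critical exponent. The memorization behind it occurs for almost every design, in every dimension.

A design point has *halfspace depth* at least $k$ if every closed halfspace containing it contains at least $k$ design points. Near the center of a large symmetric sample, $k$ is close to $n/2$. In this subsection the widths are unrestricted, meaning that the infimum in Definition 2 is taken over all widths.

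**Theorem 3.** Let $L\ge3$ and $\lambda>0$. The following holds for Lebesgue almost every $(x_1,\dots,x_n)$ and all $y_2,\dots,y_n$. Suppose that $x_1$ and $x_2$ have halfspace depth at least $k$. Let $y_1=H\to\infty$ while the optimization tolerance tends to zero. Then, for every $\varepsilon>0$ and all large $H$, every $\lambda$-fit satisfies
$$\max_r|N_r(x_i)-y_i|\le\varepsilon\qquad\text{for at least }k-2d\text{ indices }i .$$

So one corrupted response can collapse the fitted interval onto the observed response at about half of the training points, however large $\lambda$ is.

With one hidden layer the behavior is different. Suppose that $L=2$, $\|x_i\|\le1$, $n\ge24/\alpha$ and $n\lambda>6$. Lemma 3 and comparison with the zero network give $B\le4\Lambda+C$ and $2\lambda\Lambda\le3B/n+C$, with $C$ independent of $H$. Hence $B$ stays bounded. Once $H$ exceeds this bound, increasing it only adds a constant to the objective.

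**Proof of Theorem 3.** Constants may depend on everything except $H$. A function with one hidden layer and weight $O(H)$ interpolates the data. Extending it to depth $L$ and balancing shows that the optimal value is $O(H^{2/L})$. Every fit therefore has $S=O(H^{2/L})$ and residuals of size $o(H)$.

In particular, $z_1(x_1)-z_1(x_2)\ge H/2$ for large $H$. Layers $2,\dots,L$ form a map with Lipschitz constant $O(H^{(L-1)/L})$, so
$$\|\phi_1(x_1)-\phi_1(x_2)\|\ge cH^{1/L}.$$

Group the units of the first layer by the set $I$ of design points at which they are active. There are at most $2^n$ groups. So some group with $1\in I$ or $2\in I$ has incoming weights of Frobenius norm at least $c'H^{1/L}$. The depth assumption gives $|I|\ge k$. Combine the units of this group along a leading singular vector of their weight matrix. This gives a feature $f$ with
$$f(x_i)=(w\cdot x_i+\beta)\,1_{i\in I},\qquad\|w\|\ge c'H^{1/L}/\sqrt d .$$

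For almost every design, the differences $x_i-x_j$ along the edges of any forest with $d$ edges are linearly independent. By compactness, there is then a $\delta>0$, depending only on the design, for which the graph
$$\big\{\{i,j\}:|w\cdot(x_i-x_j)|<\delta\|w\|\big\}$$
contains no such forest. This graph has at most $2(d-1)$ vertices with a neighbor. Among the other vertices in $I$, at most one has $|f(x_i)|<\delta\|w\|/2$. Hence at least $k-2d$ indices $i$ satisfy
$$|f(x_j)-f(x_i)|\ge\delta\|w\|/2\qquad\text{for all }j\ne i .$$

Fix such an $i$, and let $E=\max_r|N_r(x_i)-y_i|$. Set $\tilde f=2(f-f(x_i))/(\delta\|w\|)$. Three new units in the second layer, with incoming weights of norm $O(H^{-1/L})$, form the nonnegative function
$$\sigma(\tilde f+1)-2\sigma(\tilde f)+\sigma(\tilde f-1).$$
It equals one at $x_i$ and zero at all other design points. Carry it to the output through new units. Use it to move $z_1(x_i)$ to $y_i$, and to lower $z_2(x_i)$ and $z_3(x_i)$ to $y_i$ if they are larger. Each change is at most $E$.

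The loss at $x_i$ becomes zero, and the other losses are unchanged. The new weights occupy $L-1$ layers, and their norms have product $O(EH^{-1/L})$. After balancing them, near-optimality gives
$$\frac{\alpha E}{2n}\le C\lambda\big(EH^{-1/L}\big)^{2/(L-1)}+o(1).$$
Since $2/(L-1)\le1$, this is impossible for $E>\varepsilon$ and large $H$. ∎

### 3.3 Discussion of contributions

Theorems 1 and 2 identify the critical moment $1-2/L$ exactly. They also identify the heavy-tail boundary $1-a_L/a$ for the decay exponent $\gamma$. The other boundary, $1/L$, is determined up to a factor $1+4/(d-1)$.

Parkinson et al. (2024) compare networks of depths two and three under norm control. In their setting, whatever the shallower network learns with polynomially many samples, the deeper one does too. Heavy tails give a separation in the opposite direction. For every $L\ge2$, take $a_L<a<a_{L+1}$. Theorem 2 then gives a distribution with affine quantiles at which depth $L+1$ is inconsistent, while depth $L$ is consistent by Theorem 1.

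Our results have three limits. First, they concern approximate global minimizers, as does the conjecture, and do not describe the path of a particular optimizer. Second, the negative results use unpenalized biases and wide networks. Third, the covariate distribution in Theorem 2 is singular. Theorem 3 shows memorization for generic designs, but we do not determine the critical moment when $X$ is required to have a density, or when $d\le5$.

## 4 Conclusion

For ReLU networks with weight decay, the conjecture of Kivaranovic et al. (2020) holds when the response has $1-2/L$ moments, and this exponent cannot be lowered. The robustness of quantile regression to large responses thus carries over to one hidden layer and weakens with each further layer. The remedy is inexpensive. After a bounded increasing transformation of the response and a bounded transformation of the inputs, networks of every depth give intervals with finite-sample average coverage and asymptotic conditional coverage for every regular distribution.

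## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39.

Brown, C. (2024). Statistical properties of deep neural networks with dependent data. arXiv:2410.11113.

Christmann, A., Van Messem, A., and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface*, 2.

Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.

Kivaranovic, D., Johnson, K. D., and Leeb, H. (2020). Adaptive, distribution-free prediction intervals for deep networks. *AISTATS*. arXiv:1905.10634.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26.

Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

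Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6.

Neyshabur, B., Tomioka, R., and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.

Padilla, O. H. M., Tansey, W., and Chen, Y. (2022). Quantile regression with ReLU networks: Estimators and minimax rates. *Journal of Machine Learning Research*, 23. arXiv:2010.08236.

Parkinson, S., Ongie, G., Willett, R., Shamir, O., and Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. *COLT*.

Romano, Y., Patterson, E., and Candès, E. J. (2019). Conformalized quantile regression. *NeurIPS*.

Savarese, P., Evron, I., Soudry, D., and Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *COLT*.

Sesia, M. and Candès, E. J. (2020). A comparison of some conformal quantile regression methods. *Stat*, 9.

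Shen, G., Jiao, Y., Lin, Y., Horowitz, J. L., and Huang, J. (2021). Deep quantile regression: Mitigating the curse of dimensionality through composition. arXiv preprint.

Tang, W., Shen, G., Lin, Y., and Huang, J. (2022). Nonparametric quantile regression: Non-crossing constraints and conformal prediction. arXiv:2210.10161.

White, H. (1992). Nonparametric estimation of conditional quantiles using neural networks. In *Computing Science and Statistics*. Springer.
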